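\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}

\begin{document}

\title{Success functions in large contests:\\ a short proof with one axiom fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For contests in which a continuum of agents compete for a fixed mass of identical prizes, Azrieli and Chambers give five axioms that characterize the success functions generated by noisy performance and a market clearing cutoff. We give a short proof of their theorem in their setting, where the success function is defined for every effort distribution with more entrants than prizes. The representation is obtained by applying market clearing to distributions with at most two atoms. The argument shows that one of the five axioms, continuity in the effort distribution, follows from the other four. We also show that their characterization of additive noise needs their Competitiveness axiom as an extra hypothesis, and give a short proof of the amended statement.
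\end{abstract}

\bigskip

\begin{quote}
``\ldots it is an error to believe that rigor in the proof is the enemy of simplicity.''

\hfill In: \emph{Mathematical problems}, David Hilbert, Bulletin of the AMS 1902
\end{quote}

\section{Introduction}\label{sec-introduction}

When many applicants compete for a limited number of grants or university places, each applicant's chances depend on their own effort and on the distribution of effort among the others. A common way to model this dependence is to let effort produce a noisy performance, and to reward everyone above the cutoff at which the prizes run out. \citet{AC} call the resulting success functions \emph{Random Performance Functions (RPFs)}. Their main theorem characterizes RPFs by five axioms. The central one is Co-monotonicity, which says that agents at all effort levels agree on which of two effort distributions is easier to face.

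We give a simpler proof of that theorem. It rests on one fact: at any fixed effort level, every number in $(0,1)$ is the probability of winning against some effort distribution. Given this fact, the candidate performance distributions are increasing bijections from $\RR$ to $(0,1)$, so they are continuous cdfs automatically. To prove the fact we write down a distribution with at most two atoms, weighted so that any winning probability other than the desired one would overspend or underspend the budget.

The original proof instead studies how winning probabilities move along mixtures of effort distributions. It establishes a betweenness property for mixtures, combines it with an axiom of continuity in the mixing weight ($p$-Continuity), and then proves continuity of the cdfs by extracting subsequences of weights. Its necessity part uses a second subsequence argument and dominated convergence. The proof of Theorem \ref{thm-main} below needs no betweenness, no subsequences and no passage to the limit under an integral. Its sufficiency part does not use $p$-Continuity either, so that axiom can be dropped from the characterization. Examples show that none of the other four can then be dropped.

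In Theorem \ref{thm-additive} we turn to the case where performance is effort plus noise, and read the noise distribution directly off the one-atom competitions. Here the list of axioms in \citet[Theorem 2]{AC} is one short. It admits contests in which every entrant has a fixed positive chance of winning by lottery, and these are not RPFs. Adding Competitiveness, one of the five axioms above, repairs the statement.

The model, the axioms and the five-axiom characterization are due to \citet{AC}, whose proof is the only earlier one we know of.\footnote{All references are to the arXiv version dated May 8, 2024.} From that proof we keep the use of a reference effort level to define cutoffs and cdfs, and the use of scaled Dirac measures to produce high winning probabilities. Their work brings the axiomatic approach of \citet{Skaperdas} to continuum versions of the tournaments of \citet{LR}, and \citet{VB} builds on their framework to study contest design.

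Two of our devices have relatives in other fields. Two-atom distributions with balancing weights are used by \citet{Weber}, and then by \citet{DBBZ}, to recover the loss function of a risk measure. Locating the root of a monotone equation by checking signs, as we do for necessity, is standard in statistics; see \citet[Lemma 5.10]{vdV}. No result from any of these works is used in the proofs.

\section{Contest success functions}\label{sec-CSF}

We recall the setting of \citet{AC}. The population has mass one, and the mass of prizes is a fixed number $k\in(0,1)$, called the budget. Efforts lie in $E=(0,\infty)$. A \emph{competition} is a non-negative Borel measure $p$ on $E$ with $k<p(E)\le 1$. It records the efforts of those agents who enter. Write $\Delta_k$ for the set of all competitions and $\delta_e$ for the unit mass at $e$. All integrals are over $E$.

\begin{definition}\label{def-CSF}
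A function $W:E\times\Delta_k\to[0,1]$, measurable in its first argument, is a \emph{Contest Success Function (CSF)} if
\begin{equation}\label{eqn-clear}
\int W(e,p)\,dp(e)=k\qquad\text{for all } p\in\Delta_k.
\end{equation}
\end{definition}

The number $W(e,p)$ is the chance that effort $e$ wins against $p$. We refer to (\ref{eqn-clear}) as market clearing.

\section{Random Performance Functions}\label{sec-RPF}

In the next definition $F_e$ is the distribution of performance under effort $e$, and $M(x,p)$ is the mass of entrants whose performance exceeds $x$.

\begin{definition}\label{def-RPF}
A \emph{Random Performance Function (RPF)} is a CSF $W$ that admits cdfs $F_e$, $e\in E$, with three properties:
\begin{enumerate}
\item As a function of $x\in\RR$, $F_e(x)$ is continuous and strictly increasing.
\item As a function of $e\in E$, $F_e(x)$ is continuous and strictly decreasing, and it tends to $0$ as $e\to\infty$.
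\item For all $e$ and $p$ we have $W(e,p)=1-F_e(s(p))$, where the cutoff $s(p)$ is the unique $x\in\RR$ at which
$$M(x,p):=\int[1-F_e(x)]\,dp(e)$$
equals $k$.
\end{enumerate}
\end{definition}

\begin{remark}\label{remark-cutoff}
Under conditions 1 and 2, $M(x,p)$ is strictly decreasing in $x$, because its integrand is and $p(E)>0$. So it equals $k$ at most once. To verify condition 3 it is therefore enough to find any function $s:\Delta_k\to\RR$ with $W(e,p)=1-F_e(s(p))$, since (\ref{eqn-clear}) then reads $M(s(p),p)=k$.
\end{remark}

\subsection{Characterization}

These are the five axioms of \citet{AC}. Each is required for all $e,e'\in E$ and $p,p'\in\Delta_k$.

\bigskip

\noindent\textbf{$e$-Continuity:} The function $W(\cdot,p)$ is continuous.

\medskip

\noindent\textbf{$p$-Continuity:} The function $\alpha\mapsto W(e,\alpha p+(1-\alpha)p')$ is continuous on $[0,1]$.

\medskip

\noindent\textbf{Monotonicity:} The function $W(\cdot,p)$ is strictly increasing, with limit $1$ at infinity.

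\medskip

\noindent\textbf{Competitiveness:} $W(e,\delta_d)\to0$ as $d\to\infty$.

\medskip

\noindent\textbf{Co-monotonicity:} $W(e,p)\ge W(e,p')$ implies $W(e',p)\ge W(e',p')$.

\bigskip

The equivalence of (a) and (b) below is their Theorem 1. Part (c) is the strengthening.

\begin{theorem}\label{thm-main}
For a CSF $W:E\times\Delta_k\to[0,1]$ the following are equivalent:
\begin{enumerate}
\item[(a)] $W$ is an RPF.
\item[(b)] $W$ satisfies all five axioms.
\item[(c)] $W$ satisfies $e$-Continuity, Monotonicity, Competitiveness and Co-monotonicity.
\end{enumerate}
\end{theorem}

\begin{proof}
Since (b) contains (c), we show that (a) implies (b) and that (c) implies (a).

\medskip

(Necessity) Assume (a). Condition 2 at $x=s(p)$ gives $e$-Continuity and Monotonicity. Co-monotonicity holds because $W(e,p)\ge W(e,p')$ is equivalent to $s(p)\le s(p')$, which does not involve $e$. For the other two axioms, note that since $M(\cdot,p)$ is strictly decreasing,
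\begin{equation}\label{eqn-sign}
s(p)-x\quad\text{has the same sign as}\quad M(x,p)-k.
\end{equation}
For each $x$ we have $M(x,\delta_d)=1-F_d(x)>k$ once $d$ is large. Hence $s(\delta_d)\to\infty$, which gives Competitiveness. Next let $p_\alpha=\alpha p+(1-\alpha)p'$. As $M(x,p_\alpha)$ is affine in $\alpha$, (\ref{eqn-sign}) shows that the sets $\{\alpha:s(p_\alpha)>x\}$ and $\{\alpha:s(p_\alpha)<x\}$ are open in $[0,1]$ for every $x$. Thus $s(p_\alpha)$ is continuous in $\alpha$, and so is $1-F_e(s(p_\alpha))$. This is $p$-Continuity.

\bigskip

(Sufficiency) Assume (c).

\medskip

\noindent\textbf{Step 1:} \emph{For every $e$, the range of $W(e,\cdot)$ is $(0,1)$.} The values $0$ and $1$ do not occur, since $W(e/2,p)<W(e,p)<W(2e,p)$. If $k\le t<1$, then $q=(k/t)\delta_e$ is a competition, and (\ref{eqn-clear}) gives $W(e,q)=t$.

Now let $0<t<k$. The set $L=\{p\in\Delta_k:W(e,p)<t\}$ is nonempty by Competitiveness. Monotonicity, applied to any member of $L$, yields an effort $e'$ with
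$$u:=\sup_{p\in L}W(e',p)>k.$$
Take $\lambda\in(0,1)$ with $\lambda t+(1-\lambda)u=k$, and put $q=\lambda\delta_e+(1-\lambda)\delta_{e'}$. Market clearing at $q$ says that
\begin{equation}\label{eqn-balance}
\lambda\,[W(e,q)-t]+(1-\lambda)\,[W(e',q)-u]=0.
\end{equation}
If $W(e,q)<t$, then $q\in L$, so $W(e',q)\le u$ and the left side of (\ref{eqn-balance}) is negative. If $W(e,q)>t$, then Co-monotonicity gives $W(e',q)\ge W(e',p)$ for every $p\in L$, so $W(e',q)\ge u$ and the left side is positive. Hence $W(e,q)=t$.

\medskip

\noindent\textbf{Step 2:} \emph{The representation.} Let $s(p)$ be the log-odds of losing with unit effort,
$$s(p)=\log\frac{1-W(1,p)}{W(1,p)}.$$
By Step 1, $s$ maps $\Delta_k$ onto $\RR$. By Co-monotonicity, for each $e$ we have $s(p)\le s(p')$ if and only if $W(e,p)\ge W(e,p')$. Therefore
$$F_e(s(p)):=1-W(e,p)$$
is a well-defined and strictly increasing function $F_e$ on $\RR$. Its range is $(0,1)$ by Step 1, so it has no jumps and its limits at $-\infty$ and $+\infty$ are $0$ and $1$. Thus $F_e$ is a cdf satisfying condition 1. Since every $x\in\RR$ is some $s(p)$, condition 2 restates $e$-Continuity and Monotonicity. Condition 3 holds by Remark \ref{remark-cutoff}.
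\end{proof}

\begin{remark}
If only the equivalence of (a) and (b) is wanted, the case $t<k$ of Step 1 can be shortened further. Choose $d$ with $W(e,\delta_d)<t<k=W(e,\delta_e)$, and apply $p$-Continuity and the intermediate value theorem on the segment from $\delta_d$ to $\delta_e$. Equation (\ref{eqn-balance}) is what allows market clearing to take the place of that axiom.
\end{remark}

\subsection{Independence of the axioms}\label{sec-independence}

None of the four axioms in (c) follows from the other three. Fix a continuous and strictly increasing cdf $G$, a number $c\in[0,k)$, and a non-decreasing function $g:E\to\RR$ that tends to infinity. Let
\begin{equation}\label{eqn-examples}
W(e,p)=c+(1-c)\,[1-G(s(p)-g(e))],
\end{equation}
with $s(p)$ chosen to satisfy (\ref{eqn-clear}). Exactly one choice works, since the mass of winners falls continuously and strictly from $p(E)>k$ to $c\,p(E)<k$ as the cutoff runs over $\RR$. Every such $W$ satisfies Co-monotonicity. When $c=0$ it also satisfies Competitiveness, because then $W(e,\delta_d)=1-G(z+g(d)-g(e))$ with $z=G^{-1}(1-k)$. Each choice below violates just one of the four axioms.
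\begin{enumerate}
\item With $c=0$ and $g(e)=e+\lfloor e\rfloor$, $e$-Continuity fails.
\item With $c=0$ and $g(e)=\max\{e,1\}$, Monotonicity fails.
\item With $c>0$ and $g(e)=e$, Competitiveness fails, since $W\ge c$.
\item With $c=0$, use $g(e)=2e$ when $p=\delta_2$ and $g(e)=e$ for all other $p$. Co-monotonicity fails, since $W(e,\delta_2)=1-G(z+4-2e)$ and $W(e,\delta_1)=1-G(z+1-e)$ cross at $e=3$.
\end{enumerate}

\section{Additive noise}\label{sec-additive}

The second characterization in \citet{AC} concerns contests in which effort shifts the distribution of performance without changing its shape.

\begin{definition}\label{def-additive}
An RPF is \emph{Additive} if its cdfs can be taken to be $F_e(x)=F(x-e)$ for a single continuous and strictly increasing cdf $F$.
\end{definition}

\subsection{Characterization}

For $a\in E$, let $p\dotplus a$ be the image of $p$ under $e\mapsto e+a$. The next two axioms are also theirs, and are required for all $e,e',a\in E$ and $p,p'\in\Delta_k$.

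\bigskip

\noindent\textbf{Invariance to Common Shifts:} $W(e+a,p\dotplus a)=W(e,p)$.

\medskip

\noindent\textbf{Invariance to $p$ Shifts:} $W(e,p)=W(e',p')$ implies $W(e,p\dotplus a)=W(e',p'\dotplus a)$.

\bigskip

In the proof below, the necessity argument and the way the two invariances are combined follow \citet{AC}. Defining $F$ through Dirac measures removes their case distinctions.

\begin{theorem}\label{thm-additive}
A CSF $W$ is an Additive RPF exactly when it satisfies $e$-Continuity, Monotonicity, Competitiveness and both invariance axioms.
\end{theorem}

\begin{proof}
(Necessity) The first three axioms come from Theorem \ref{thm-main}. We have $W(e,p)=H(s(p)-e)$, where $H=1-F$ is strictly decreasing. Both $x=s(p\dotplus a)$ and $x=s(p)+a$ solve $\int H(x-e)\,d(p\dotplus a)(e)=k$, so they coincide. A common shift therefore leaves $s(p)-e$ unchanged, while a shift of $p$ alone raises it by $a$. As $H$ is injective, both invariances follow.

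\bigskip

(Sufficiency) By Invariance to Common Shifts, $W(b,\delta_d)$ depends on $b,d\in E$ only through $d-b$. We may thus define $F$ on $\RR$ by
$$F(d-b)=1-W(b,\delta_d).$$
With $d$ fixed, $e$-Continuity and Monotonicity show that $F$ is continuous and strictly increasing on $(-\infty,d)$, with limit $0$ at $-\infty$. With $b$ fixed, Competitiveness shows that $F$ has limit $1$ at $+\infty$. Since $d$ is arbitrary, $F$ is a continuous and strictly increasing cdf.

Fix $p$ and $e>e'$, and let $a=e-e'$. Monotonicity gives $0<W(e,p)<1$, so there are $b,d\in E$ with $W(e,p)=1-F(d-b)=W(b,\delta_d)$. Applying Invariance to Common Shifts and then Invariance to $p$ Shifts,
$$W(e',p)=W(e,p\dotplus a)=W(b,\delta_{d+a})=1-F(d-b+a).$$
Hence
$$e'+F^{-1}(1-W(e',p))=e+d-b=e+F^{-1}(1-W(e,p)).$$
This common value depends only on $p$; call it $s(p)$. Then $W(e,p)=1-F(s(p)-e)$ for all $e$. The cdfs $F(x-e)$ satisfy conditions 1 and 2 of Definition \ref{def-RPF}, and Remark \ref{remark-cutoff} gives condition 3.
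\end{proof}

\subsection{The role of Competitiveness}

Theorem 2 of \citet{AC} is the statement above without Competitiveness, and in that form it fails. Take (\ref{eqn-examples}) with $0<c<k$ and $g(e)=e$. In this contest a fraction $c$ of the entrants win by lottery, and the remaining prizes go to the best performers among the rest. This CSF satisfies $e$-Continuity and Monotonicity. It has the form $H(s(p)-e)$ with $H$ strictly decreasing, so the necessity argument above gives both invariances. But it violates Competitiveness, so by Theorem \ref{thm-main} it is not an RPF, additive or otherwise. The step missing from the original proof is that the constructed function $F$ tends to $1$ at $+\infty$; in this example it tends to $1-c$. Their main theorem is not affected.

\end{document}
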